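# Boosting with More Sources than Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification with $p$ sources that share a conditional label distribution. Each source has its own set of $N$ base hypotheses, and no relation between these sets is assumed. The learner knows the input distributions, and must match with a single predictor the best in-source loss, averaged over the sources.

We show that the number of labels needed is governed by a threshold rank $R(\tau)$: the number of eigenvalues above $\tau$ of the confusion matrix of the domain classifier, after discarding mass $\tau$. With $n$ labels in total, a spectral algorithm has excess loss $O(\sqrt{R(\tau)\log N/n}+\sqrt N\tau^{1/4})$. For every non-atomic family of sources, the minimax excess loss is $\Omega(\tau^3\min\{1,\sqrt{R(\tau)\log N/n}\})$. For such sources, a label budget independent of $p$ is therefore possible exactly when the threshold ranks are bounded.

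For hypothesis sets of any size that realize the labels on each source, we show that the spectral threshold needed in the worst case is determined, up to polynomials, by the statistical query dimension. Finally, for random high-dimensional Gaussian sources and fixed small excess loss, the number of labels jumps from $O(\log N)$ to $\Omega(p\log N)$ at a sharp threshold.

## 1 Introduction

Cortes, Mohri, Storcheus, and Suresh (2021) introduced boosting with multiple sources. Every source has its own base hypotheses, and the learner combines them through a domain classifier $\mathsf Q(k|x)$. Their learning bounds require a labeled sample from each source. They also argue that joint training is better than separate training, because identical sources can pool their labels. Disjoint sources cannot. This leaves a basic question open: **for general sources, with no shared model, how many sources' worth of labels does the learner need?**

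The natural answer counts overlap. A labeled point informs the sources that could have generated it. Importance weighting makes this precise, and its cost is proportional to the trace of the confusion matrix $K$ of the domain classifier. Bounds in multi-group learning have the same form: each group needs enough labeled points inside it (Rothblum and Yona, 2021; Tosh and Hsu, 2022).

We show that this answer can be too large by a factor $p^{0.99}$. What matters is the number of eigenvalues of $K$ that are not small. Small eigenvalues cost no labels, even when they make up almost all of the trace. A learner can then estimate the loss of every base hypothesis on almost every source, although most sources have no labeled point typical of them.

Our results assume a shared conditional label distribution and known input distributions. The guarantees are averages over sources, and they extend to mixtures that do not concentrate on few sources.

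* **Upper bound (Theorem 1).** For excess loss $\epsilon$, $O(R(\tau)\log N/\epsilon^2)$ labels suffice, with $\tau$ of order $\epsilon^4/N^2$. This is the cost of $R(\tau)$ disjoint sources. A soft-margin version gives a weak-to-strong guarantee.
* **Converse (Theorem 2).** With noisy labels, order $R(\tau)\log N$ labels are necessary for excess loss of order $\tau^3$. This holds for every non-atomic family of sources.
* **Large hypothesis sets (Theorem 3).** In the realizable case, the statistical query (SQ) dimension can replace $N$, at a polynomial cost. Conversely, for every class, a threshold inverse-polynomial in this dimension is necessary for some family of sources.
* **A sharp transition (Theorem 4).** Sources drawn at random from a weakly correlated channel with concentrated information density cost as much as one source below a critical value of the information. Above it they cost as much as $\Omega(p)$ sources.

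The main tool is an inequality for operators dominated by a non-negative kernel (Lemma 1). It sharpens an argument of Barak, Raghavendra, and Steurer (2011) and Anderson et al. (2025), and the sharpening is what makes the label cost logarithmic in $N$. Appendix A discusses previous work.

Section 2 describes the scenario, Section 3 the algorithm, and Section 4 the guarantees. The proofs are in the appendix.

## 2 Learning scenario

The sources $\mathcal D_1,\dots,\mathcal D_p$ are distributions over $\mathcal X\times\{-1,+1\}$ with the same conditional law of $y$ given $x$. We use the same symbols for their input marginals. All spaces are standard Borel. For $\lambda$ in the simplex, let $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$, and let $\mathcal D$ be the uniform mixture. The domain classifier is $\mathsf Q(k|x)=\frac1p\frac{d\mathcal D_k}{d\mathcal D}(x)$. Unless indicated otherwise, expectations over examples and $L^q$ norms are taken under $\mathcal D$, and $\|\cdot\|$ is the $L^2$ norm or the operator norm.

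Source $k$ has a set $\mathcal H_k=\{h_{k,1},\dots,h_{k,N}\}$ of functions with values in $[-1,1]$. For any such function $f$, let
$$\mathcal L(\mathcal D_k,f)=\tfrac12\big(1-\mathbb E_{\mathcal D_k}[yf(x)]\big).$$
This is the error of the randomized classifier with mean $f$. Define
$$\mathrm{OPT}_k=\min_j\mathcal L(\mathcal D_k,h_{k,j}),\qquad \mathrm{OPT}=\frac1p\sum_k\mathrm{OPT}_k .$$
The learner knows the input marginals and the sets $\mathcal H_k$. It receives $n$ labeled examples drawn i.i.d. from $\mathcal D$, where $n$ may be far smaller than $p$.

### 2.1 Form of solution

A $\mathsf Q$-ensemble is a function $f=\sum_k\mathsf Q(k|\cdot)f_k$. For $f_k$ with values in $[-1,1]$, the shared conditional law gives
$$\mathcal L(\mathcal D,f)=\frac1p\sum_k\mathcal L(\mathcal D_k,f_k).\tag{1}$$
Thus some $\mathsf Q$-ensemble attains $\mathrm{OPT}$. We write
$$f_\alpha=\sum_{k,j}\alpha_{k,j}\mathsf Q(k|\cdot)h_{k,j},\qquad \mathcal A=\Big\{\alpha:\ \sum_j|\alpha_{k,j}|\le1\text{ for all }k\Big\}.$$

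### 2.2 Weak learning assumption

The sources are *$\rho$-weakly learnable* if, for every $k$ and every distribution $\mathcal P\ll\mathcal D_k$, some $h\in\mathcal H_k$ has $\mathbb E_{\mathcal P}[yh(x)]\ge\rho$. We use this assumption only where it is stated.

### 2.3 The confusion matrix

The confusion matrix of the domain classifier is
$$K_{k,l}=\mathbb E_{x\sim\mathcal D_k}[\mathsf Q(l|x)]=p\,\mathbb E[\mathsf Q(k|x)\mathsf Q(l|x)].$$
It is positive semidefinite and doubly stochastic. It has rank one for identical sources and is the identity for disjoint ones. The importance weight for source $k$ is $p\mathsf Q(k|x)$. Its second moment, averaged over $k$, is $\operatorname{tr}K$.

A few isolated sources should not affect an average-case problem, so we allow a little mass to be discarded. Throughout, $\tau\in(0,1/4]$.

**Definition 1.** A *$\tau$-trimming* is a function $\mathsf Q'$ with $0\le\mathsf Q'\le\mathsf Q$ and $\mathbb E\sum_k\mathsf Q'(k|x)\ge1-\tau$. Its matrix is $K'_{k,l}=p\,\mathbb E[\mathsf Q'(k|x)\mathsf Q'(l|x)]$. The *threshold rank* $R(\tau)$ is the minimum, over $\tau$-trimmings, of the number of eigenvalues of $K'$ larger than $\tau$.

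The matrix $K'$ is positive semidefinite and non-negative, with row sums at most one. Its eigenvalues therefore lie in $[0,1]$. The largest is at least $\mathbf 1^\top K'\mathbf 1/p\ge(1-\tau)^2>\tau$, so $1\le R(\tau)\le p$.

## 3 Algorithm

The algorithm takes a $\tau$-trimming $\mathsf Q'$ and a bound $R$ on the number of eigenvalues of $K'$ above $\tau$. The choice $\mathsf Q'=\mathsf Q$ is always allowed. Set
$$\sigma=\sqrt\tau,\qquad \xi=\sqrt{R\ln(2N)/n},\qquad \phi_{k,j}(x)=\sqrt p\,\mathsf Q'(k|x)h_{k,j}(x),\qquad \Gamma=\mathbb E[\phi\phi^\top].$$

It uses $\mathcal D$ only through a positive semidefinite matrix $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le\sigma$, which we treat as fixed. Since $|\phi(x)|^2\le pN$, Chebyshev's inequality in Frobenius norm shows that $p^2N^2/(\tau\delta)$ unlabeled points give such a matrix with probability $1-\delta$.

> **SPECTRALBOOST**$\big((x_i,y_i)_{i\le n},\rho\big)$
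> 1. $P\leftarrow$ the projection onto the eigenvectors of $\widehat\Gamma$ with eigenvalue above $5N\sigma$.
> 2. $\tilde g(x)\leftarrow\sqrt p\,P\phi(x)$.
> 3. $g_{k,j}\leftarrow\tilde g_{k,j}$ clipped to $[-B,B]$, where $B=2R/\xi$. Write $g_\alpha=\frac1p\sum_{k,j}\alpha_{k,j}g_{k,j}$.
> 4. $\hat\alpha\leftarrow\operatorname{argmin}_{\alpha\in\mathcal A}\sum_i\Phi_\rho(y_ig_\alpha(x_i))$, where $\Phi_\rho(u)=\max\{0,1-u/\rho\}$.
> 5. **return** $\operatorname{sign}g_{\hat\alpha}$.

Step 4 is a soft-margin linear program, as in LPBoost (Demiriz et al., 2002). The algorithm runs in polynomial time once $\mathsf Q'$ is given. We do not claim that the best trimming can be found efficiently.

**Description.** Without the projection, $\tilde g_{k,j}$ would be the importance-weighted hypothesis $p\mathsf Q'(k|\cdot)h_{k,j}$, which is negligible outside source $k$. The projection can spread it over regions that source $k$ never visits. We show that this barely changes any ensemble, while it reduces the second moments from $\operatorname{tr}K$ to $O(R)$.

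The reason is the following inequality. Here $s_1\ge s_2\ge\cdots$ are singular values, padded with zeros, and a kernel acts by $(Av)(x)=\sum_kA(x,k)\cdot v_k$.

**Lemma 1.** *Let $A:\mathbb R^p\to L^2(\mathcal D)$ have a non-negative kernel, norm at most $1$, and at most $R\ge1$ singular values larger than $\sigma$. Let $G:(\mathbb R^q)^p\to L^2(\mathcal D)$ have a kernel $G(x,k)\in\mathbb R^q$ of Euclidean norm at most $A(x,k)$. Then, for every $m$,*
$$\sum_{i\le m}s_i(G)^2\le2(R+\sigma m).$$

We apply it twice. Applied to all hypotheses together, it bounds the rank of $P$. Applied to one hypothesis per source, it bounds the second moments with no dependence on $N$.

**Lemma 2.** *The functions built in steps 1–3 satisfy:*

1. $\frac1p\sum_k\max_j\|\tilde g_{k,j}\|^2\le6R$;
2. $\|g_\alpha-f_\alpha\|_1\le\xi+3\sqrt N\tau^{1/4}$ *for all $\alpha\in\mathcal A$;*
3. *the Rademacher complexity of $\{g_\alpha:\alpha\in\mathcal A\}$ for sample size $n$ is at most $4\xi$.*

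## 4 Theoretical analysis

### 4.1 Learning guarantees

Let $C_{k,j}=\mathbb E_{\mathcal D_k}[yh_{k,j}(x)]$ and $\widehat C_{k,j}=\frac1n\sum_iy_ig_{k,j}(x_i)$. Define
$$\epsilon_n=9\sqrt{\frac{R\ln(2N)}{n}}+3\sqrt N\,\tau^{1/4}.\tag{2}$$

**Theorem 1.** *For any sources and hypothesis sets as in Section 2, the following hold in expectation over the labeled sample.*

1. $\frac1p\sum_k\max_j|\widehat C_{k,j}-C_{k,j}|\le\epsilon_n$.
2. *If $j_k$ maximizes $\widehat C_{k,j}$, then $f=\sum_k\mathsf Q(k|\cdot)h_{k,j_k}$ has $\mathcal L(\mathcal D,f)\le\mathrm{OPT}+\epsilon_n$.*
3. *The output of* SPECTRALBOOST *satisfies*
$$\mathbb P_{\mathcal D}[y\,g_{\hat\alpha}(x)\le0]\le\frac1p\sum_k\min_{f\in\operatorname{conv}\mathcal H_k}\mathbb E_{\mathcal D_k}\Phi_\rho(yf(x))+\frac{\epsilon_n}\rho .$$
*The first term is zero if the sources are $\rho$-weakly learnable.*

Neither $p$ nor $\operatorname{tr}K$ appears in (2). A few more rounds give one predictor for all mixtures with weights $O(1/p)$.

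**Corollary 1.** *With $\ell n$ labels one can find $f:\mathcal X\to[-1,1]$ such that $\operatorname{reg}(f)=\frac1p\sum_k(\mathcal L(\mathcal D_k,f)-\mathrm{OPT}_k)_+$ has expectation at most $1/\ell+2\epsilon_n$. For all $\lambda$ simultaneously,*
$$\mathcal L(\mathcal D_\lambda,f)\le\sum_k\lambda_k\mathrm{OPT}_k+p\|\lambda\|_\infty\operatorname{reg}(f).$$

### 4.2 A lower bound for every family of sources

Fix the input marginals. Define the minimax excess loss
$$\mathcal E_n(N)=\sup_{|\mathcal H_k|\le N}\ \inf_{\text{learners}}\ \sup_{\text{laws of }y|x}\ \big(\mathbb E\,\mathcal L(\mathcal D,\hat f)-\mathrm{OPT}\big),$$
where a learner may output any $\hat f:\mathcal X\to[-1,1]$.

**Theorem 2.** *If the input marginal of $\mathcal D$ is non-atomic, then for all $N\ge2$, $n\ge1$ and $\tau\in(0,1/4]$,*
$$\frac{\tau^3}{210}\min\left\{1,\sqrt{\frac{R(\tau)\lfloor\log_2N\rfloor}{n}}\right\}\ \le\ \mathcal E_n(N)\ \le\ 9\sqrt{\frac{R(\tau)\ln(2N)}n}+3\sqrt N\tau^{1/4}.$$

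Consider any collection of non-atomic families of sources, with $p$ unbounded. By Theorem 2, the following are equivalent:

* for every $N$ and $\epsilon$, one sample size gives $\mathcal E_n(N)\le\epsilon$ on the whole collection;
* for every $\tau$, the rank $R(\tau)$ is bounded on the collection.

For a given accuracy, the two bounds use polynomially different thresholds. They match up to constants when there is a spectral gap, that is, when $R(\tau)=O(R(1/4))$ for some $\tau$ with $N\sqrt\tau\le R(\tau)\ln N/n\le1$.

### 4.3 Large hypothesis sets

The threshold in Theorem 1 must decrease polynomially with $N$. We now identify the property of the hypotheses that is responsible.

Let $\mathcal H$ be a set of $\pm1$-valued functions on a probability space $(\mathcal Z,\mu)$, and let $\epsilon\in(0,1]$. Define $\operatorname{sq}_\epsilon(\mathcal H,\mu)$ as the supremum of the integers $M$ for which there are $\psi:\mathcal Z\to[-1,1]$ and $h_1,\dots,h_M\in\mathcal H$ with
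$$\|h_i-\psi\|_\mu^2\ge\epsilon,\qquad|\langle h_i-\psi,h_j-\psi\rangle_\mu|\le1/M\quad(i\ne j).\tag{3}$$
This is a minor variant of the strong SQ dimension (Simon, 2007; Szörényi, 2009; Feldman, 2012), which characterizes the query complexity of learning from statistical queries under $\mu$.

**Theorem 3.**

1. *Suppose that, for each $k$, the set $\mathcal H_k$ is $\pm1$-valued and of any size, some member of $\mathcal H_k$ has zero loss on $\mathcal D_k$, and $\operatorname{sq}_\epsilon(\mathcal H_k,\mathcal D_k)<M$ for an integer $M$. Let $\tau=(\epsilon/(10^3M^4))^4$. Then $O(R(\tau)M^{11}/\epsilon^2)$ labels suffice for expected loss at most $2\epsilon$ on $\mathcal D$.*
2. *Suppose that $\operatorname{sq}_\epsilon(\mathcal H,\mu)\ge M\ge\max\{81,4/\epsilon\}$ for an integer $M$. For every $n$ there are finitely many sources with inputs $x=(z,u)$, each with $z\sim\mu$, for which $K$ has only one eigenvalue above $3M^{-1/8}$ or none, and the following holds. Every learner using $n$ labels has expected loss at least $\epsilon/16$ for some labeling that coincides, on each source, with $h(z)$ for some $h\in\mathcal H$.*

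Thus an inverse-polynomial bound on the second eigenvalue of $K$ guarantees a label budget independent of $p$ exactly for the classes of polynomial SQ dimension. The lower bound applies to all learners, with no restriction on their computation.

Taking $N$ orthogonal hypotheses in part 2 also shows that the factor $\sqrt N$ in (2) cannot be replaced by $N^{o(1)}$.

### 4.4 Random sources

For each $p$, let $(Z,X)$ be a pair whose law has density $\Lambda(x,z)$ with respect to $P_X\otimes P_Z$. Draw $Z_1,\dots,Z_p$ i.i.d. from $P_Z$, and let source $k$ have the law of $X$ given $Z=Z_k$. We make two assumptions as $p\to\infty$:

* the maximal correlation of $X$ and $Z$, which is the operator norm of the kernel $\Lambda-1$, tends to $0$;
* $\ln\Lambda(X,Z)/\ln p$ tends in probability to a constant $C>0$.

**Theorem 4.** *Under these assumptions, fix $\tau\in(0,1/4]$ and $\delta>0$. With probability tending to one:*

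1. *if $C<1$, then $R(\tau)=1$, although $\operatorname{tr}K\ge p^{C-\delta}$;*
2. *if $C>1$, then $R(\tau)\ge p/5$.*

**Gaussian sources.** Let $Z_k\sim\mathcal N(0,I_q)$ and $\mathcal D_k=\mathcal N(aZ_k,(1-a^2)I_q)$, where $q/\ln p\to\infty$ and $a^2=2C\ln p/q$. The maximal correlation is $a$. The variable $\ln\Lambda(X,Z)$ has mean $-\frac q2\ln(1-a^2)$ and variance $qa^2$, so both assumptions hold.

For every $C>0$, two typical sources are at total variation distance $1-o(1)$. Yet for $C<1$ and fixed $N\ge2$ and $\epsilon$, a total of $O(\log N/\epsilon^2)$ labels gives excess loss $\epsilon$ as $p\to\infty$. For $C>1$, Theorem 2 shows that a small constant excess loss requires $\Omega(p\log N)$ labels.

## 5 Conclusion

Sources with no common model can share labels far beyond their direct overlap. The extent of the sharing is determined by the spectrum of the confusion matrix of the domain classifier, which can be measured without labels. The required spectral resolution is determined, in the realizable case, by the SQ dimension.

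We have not optimized the powers of $\tau$ and $M$. The lower bound of Theorem 2 uses noisy labels, and we do not characterize the label complexity of each individual family of sources in the noiseless case.

## Contents of Appendix

* A. Previous work
* B. Proofs of Lemma 1 and Lemma 2
* C. Proofs of Theorem 1 and Corollary 1
* D. Proof of Theorem 2
* E. Proof of Theorem 3
* F. Proof of Theorem 4

## A Previous work

Multiple-source adaptation (Mansour et al., 2008; Hoffman et al., 2018) starts from a trained predictor for every source. Cortes et al. (2021) train the predictors jointly, from a labeled sample of every source. Their bounds cover all mixtures and allow different labeling functions, which ours do not. Collaborative learning saves labels by assuming one good hypothesis for all sources (Blum et al., 2017), or a few (Deng and Qiao, 2024). We make no such assumption.

Multi-group learning is the closest setting in which every group has its own best hypothesis (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Ardeshir et al., 2026; Okoroafor, 2026). Its guarantees hold for each group, and are informative only when $n$ exceeds the inverse mass of the group. For groups of equal mass that cover every point equally often, this inverse mass is $\operatorname{tr}K$. Theorem 1 goes below that barrier by using unlabeled data and averaging over the groups.

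Expansion and spectral conditions appear in co-training, self-training and contrastive learning (Balcan et al., 2004; Wei et al., 2021; HaoChen et al., 2021). Those analyses assume that labels agree across views or neighborhoods. Theorem 1 allows any conditional label distribution. In product spaces, bounded VC dimension on axis-parallel lines yields global packing bounds and uniform estimation (Coregliano and Malliaris, 2025; Holzman et al., 2026). Those results concern a single class that is simple on every line, and they use the product structure.

Threshold rank comes from the study of constraint satisfaction (Arora et al., 2010; Barak et al., 2011). Anderson et al. (2025) show that a label-extended graph with alphabet size $q$ has at most $\operatorname{rank}_{\ge t^2}/t^4$ eigenvalues above $2qt$, where $\operatorname{rank}_{\ge t^2}$ counts the eigenvalues of the base graph that are at least $t^2$. The tensor-squaring step in Lemma 1 is taken from this line of work. We add weights built from the top singular vectors of $A$. Under our two-sided spectral assumption, these give a count of order $R/t^2$ and a bound on the whole sum of squares. A count of order $R/t^4$ would leave a factor polynomial in $N$ in the sample size.

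Replacing sparse functions by spread-out ones with the same correlations is in the spirit of the transference principle of Green and Tao (2008).

## B Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** For kernels, write $\langle F,F'\rangle=\mathbb E\sum_kF(x,k)\cdot F'(x,k)$. Let $(s_i,u_i,v_i)$, $i\le m$, be the leading singular triples of $G$, omitting those with $s_i=0$. Set
$$F(x,k)=\sum_is_iu_i(x)v_i(k),\qquad S=\sum_is_i^2,\qquad\nu=\sum_is_i .$$
Then $S=\langle G,F\rangle=\langle F,F\rangle$ and $\nu^2\le mS$. We may assume $S>0$.

Let $U(x)$ be the vector with entries $\sqrt{s_i}\,u_i(x)$, and let $V_k$ be the matrix with columns $\sqrt{s_i}\,v_i(k)$. Then
$$F(x,k)=V_kU(x),\qquad \mathbb E|U|^2=\sum_k\|V_k\|_{\mathrm F}^2=\nu .$$

Split $A=A_0+A_1$, where $A_0$ contains the singular values above $\sigma$, so that $\|A_1\|\le\sigma$. Let $a(x)^2$ and $b_k^2$ be the sums of squares of the left and right singular vectors of $A_0$, evaluated at $x$ and $k$. Since $\|A\|\le1$,
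$$|A_0(x,k)|\le a(x)b_k,\qquad\mathbb E\,a^2\le R,\qquad\sum_kb_k^2\le R .$$

Define non-negative weights and a kernel by
$$w(x)^2=|U(x)|^2+\frac\nu Ra(x)^2,\qquad z_k^2=\|V_k\|_{\mathrm F}^2+\frac\nu Rb_k^2,\qquad\Psi(x,k)=\frac{|F(x,k)|^2}{w(x)z_k},$$
with $0/0=0$. Both $\|w\|^2$ and $|z|^2$ are at most $2\nu$. Domination and the Cauchy–Schwarz inequality give
$$S^2\le\langle A,|F|\rangle^2\le\langle A,w\otimes z\rangle\langle A,\Psi\rangle\le2\nu\,\langle A,\Psi\rangle.\tag{4}$$

We bound the two parts of $\langle A,\Psi\rangle$. Since $w(x)z_k\ge\frac\nu Ra(x)b_k$ and $\Psi\ge0$,
$$\langle A_0,\Psi\rangle\le\frac R\nu\langle F,F\rangle=\frac{RS}\nu .$$

Next, $\Psi(x,k)$ is the Frobenius inner product of $X(x)=U(x)U(x)^\top/w(x)$ and $Y_k=V_k^\top V_k/z_k$. These satisfy $\|X(x)\|_{\mathrm F}\le|U(x)|$ and $\|Y_k\|_{\mathrm F}\le\|V_k\|_{\mathrm F}$. Apply $\|A_1\|\le\sigma$ to each matrix entry, and then Cauchy–Schwarz over the entries:
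$$\langle A_1,\Psi\rangle\le\sigma\big(\mathbb E\|X\|_{\mathrm F}^2\big)^{1/2}\Big(\sum_k\|Y_k\|_{\mathrm F}^2\Big)^{1/2}\le\sigma\nu .$$

By (4), $S^2\le2RS+2\sigma\nu^2\le2S(R+\sigma m)$. $\square$

**Proof of Lemma 2.** Let $A(x,k)=\sqrt p\,\mathsf Q'(k|x)$. Then $A^*A=K'$, so $A$ satisfies the assumptions of Lemma 1. Define $T\theta=\theta\cdot\phi$, so that $T^*T=\Gamma$. Let $m=\operatorname{rank}P$.

*The rank.* The kernel of $T/\sqrt N$ is dominated by $A$. If $m\ge1$, Weyl's inequality gives $s_m(T)^2>5N\sigma-\sigma\ge4N\sigma$. Lemma 1 then gives $4\sigma m\le2R+2\sigma m$. In all cases,
$$\sigma m\le R.\tag{5}$$

*Part 1.* Let $j_k$ maximize $\|\tilde g_{k,j}\|$, and let $J$ be the isometry $e_k\mapsto e_{k,j_k}$. The quantity to bound is
$$\operatorname{tr}(J^\top P\Gamma PJ)\le\operatorname{tr}(J^\top P\widehat\Gamma PJ)+\sigma m .$$
The matrix on the right has rank at most $m$. Since $P$ is a spectral projection of $\widehat\Gamma\succeq0$,
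$$0\preceq J^\top P\widehat\Gamma PJ\preceq J^\top\widehat\Gamma J\preceq(TJ)^*(TJ)+\sigma I .$$
Its trace is therefore at most $\sum_{i\le m}s_i(TJ)^2+\sigma m$. The kernel of $TJ$ is dominated by $A$. By Lemma 1 and (5), the total is at most $2R+4\sigma m\le6R$.

*Part 2.* Let $\theta=\alpha/\sqrt p$, so that $|\theta|\le1$. There are three errors.

* Trimming: $\|f_\alpha-T\theta\|_1\le\tau$.
* Projection: $\|T(I-P)\theta\|^2\le5N\sigma+\sigma\le6N\sigma$.
* Clipping: we have $TP\theta=\frac1p\sum_{k,j}\alpha_{k,j}\tilde g_{k,j}$ and $(|t|-B)_+\le t^2/(4B)$. By part 1, $\|TP\theta-g_\alpha\|_1\le6R/(4B)\le\xi$.

Finally, $\tau+\sqrt{6N}\tau^{1/4}\le3\sqrt N\tau^{1/4}$ for $\tau\le1/4$.

*Part 3.* Let $\omega_i$ be independent uniform signs and $r_k=\max_j\|\tilde g_{k,j}\|$. For $|t|\le1$ we have $\cosh t\le1+0.55t^2$. Hence
$$\mathbb E\exp\Big(\pm\sum_i\omega_ig_{k,j}(x_i)/B\Big)\le\exp(0.55\,nr_k^2/B^2).$$
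Summing over the $2N$ choices of index and sign and using Jensen's inequality,
$$\mathbb E\max_j\Big|\frac1n\sum_i\omega_ig_{k,j}(x_i)\Big|\le\frac{B\ln(2N)}n+\frac{0.55\,r_k^2}B .$$
The Rademacher complexity is the average of the left side over $k$. By part 1 it is at most $2\xi+1.65\xi\le4\xi$. $\square$

## C Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** *Part 1.* The left side equals
$$\sup_{\alpha\in\mathcal A}\Big[\frac1n\sum_iy_ig_\alpha(x_i)-\mathbb E[yf_\alpha(x)]\Big].$$
By Lemma 2, replacing $f_\alpha$ with $g_\alpha$ costs at most $\xi+3\sqrt N\tau^{1/4}$. By symmetrization, the remaining supremum has expectation at most $8\xi$.

*Part 2.* We have
$$\mathcal L(\mathcal D_k,h_{k,j_k})-\mathrm{OPT}_k=\tfrac12\big(\max_jC_{k,j}-C_{k,j_k}\big)\le\max_j|\widehat C_{k,j}-C_{k,j}|.$$
Average over $k$ and use (1).

*Part 3.* The function $\Phi_\rho$ is $1/\rho$-Lipschitz. For any fixed $\alpha\in\mathcal A$, symmetrization, contraction and Lemma 2 give
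$$\mathbb E\,\Phi_\rho(yg_{\hat\alpha}(x))\le\mathbb E\,\Phi_\rho(yg_\alpha(x))+8\xi/\rho\le\mathbb E\,\Phi_\rho(yf_\alpha(x))+\epsilon_n/\rho .$$
The left side bounds the expected error. Choose $\alpha$ so that $f_\alpha=\sum_k\mathsf Q(k|\cdot)f_k$, where $f_k$ is the minimizer for source $k$. By convexity,
$$\mathbb E\,\Phi_\rho(yf_\alpha)\le\frac1p\sum_k\mathbb E_{\mathcal D_k}\Phi_\rho(yf_k).$$

Now assume weak learnability. The convex set $\{(\mathbb E_{\mathcal P}[yh_{k,j}])_j:\mathcal P\ll\mathcal D_k\}$ is disjoint from $(-\infty,\rho)^N$. A separating hyperplane gives $f\in\operatorname{conv}\mathcal H_k$ with $\mathbb E_{\mathcal P}[yf]\ge\rho$ for all $\mathcal P\ll\mathcal D_k$. Thus $yf(x)\ge\rho$ almost surely under $\mathcal D_k$, and the minimum is zero. $\square$

**Proof of Corollary 1.** We use a parallel form of the patching procedure of Tosh and Hsu (2022) and Globus-Harris et al. (2022). Start with $f_1=0$.

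In round $t$, apply Theorem 1(1), with fresh labels, to the hypotheses $(h_{k,j}-f_t)/2$. Their correlations are $C_{k,j}=\mathcal L(\mathcal D_k,f_t)-\mathcal L(\mathcal D_k,h_{k,j})$. Let $j_k$ maximize $\widehat C_{k,j}$, let $V=\{k:\widehat C_{k,j_k}>0\}$, and set
$$f_{t+1}=f_t+\sum_{k\in V}\mathsf Q(k|\cdot)(h_{k,j_k}-f_t).$$
This is pointwise a convex combination, so it takes values in $[-1,1]$. Moreover,
$$\mathcal L(\mathcal D,f_t)-\mathcal L(\mathcal D,f_{t+1})=\frac1p\sum_{k\in V}C_{k,j_k}\ge\operatorname{reg}(f_t)-\frac2p\sum_k\max_j|\widehat C_{k,j}-C_{k,j}| .$$
The left sides sum to at most $1$. Returning $f_t$ for a uniformly random $t\le\ell$ gives the bound on the expected regret. The statement for $\lambda$ follows from the definition of $\operatorname{reg}$. $\square$

## D Proof of Theorem 2

The upper bound is Theorem 1(2) with an optimal trimming. For the lower bound, write $R=R(\tau)$ and $d=\lfloor\log_2N\rfloor$.

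**Step 1: a correlation matrix.** We claim that there is a matrix $\Sigma$ with
$$0\preceq\Sigma\preceq\frac{2p}RI,\qquad\Sigma_{k,k}=1,\qquad\frac1p\operatorname{tr}(K\Sigma)\ge\frac{\tau^2}2.\tag{6}$$

First maximize $\frac1p\operatorname{tr}(K\Sigma)$ over $0\preceq\Sigma\preceq\frac pRI$, subject to $\Sigma_{k,k}\le1$. The diagonal constraints are strictly feasible. By Lagrange duality, the value is
$$\min_{\beta\ge0}\ \frac1p\sum_k\beta_k+\frac1R\operatorname{tr}(K-\operatorname{diag}\beta)_+ ,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

Suppose this value is below $\tau^2/2$. Take an optimal $\beta$ and let $L=(K-\operatorname{diag}\beta)_+$. Fewer than $\tau p$ sources have $\beta_k>\tau/2$, so setting $\mathsf Q(k|\cdot)$ to zero for these sources is a $\tau$-trimming.

On the remaining coordinates, $K\preceq L+\frac\tau2I$. The number of eigenvalues of the trimmed matrix above $\tau$ is therefore at most $\operatorname{tr}L/(\tau/2)<R\tau<R$. This contradicts the definition of $R$.

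The value is thus at least $\tau^2/2$. Raising the diagonal entries of a maximizer to $1$ gives (6), because $R\le p$.

**Step 2: the instance.** By Lyapunov's convexity theorem for non-atomic vector measures, there is a partition $\mathcal X_1,\dots,\mathcal X_d$ with
$$p\,\mathbb E[\mathsf Q(k|x)\mathsf Q(l|x)1_{\mathcal X_b}(x)]=K_{k,l}/d\qquad\text{for all }k,l,b .$$
Summing over $l$ gives $\mathbb E[\mathsf Q(k|x)1_{\mathcal X_b}(x)]=1/(pd)$. Let every $\mathcal H_k$ consist of the $2^d$ sign functions that are constant on each part.

Draw $W=(W^1,\dots,W^d)$ with independent blocks $W^b\sim\mathcal N(0,\Sigma)$. For a parameter $s\in(0,1]$, define
$$f_W(x)=\sum_k\mathsf Q(k|x)\sin W^b_k\quad(x\in\mathcal X_b),\qquad\mathbb E[y\mid x]=sf_W(x).$$

We have $\mathbb E[\sin W^b_k\sin W^b_l]=e^{-1}\sinh\Sigma_{k,l}$. As in Nesterov (1998), the Schur product theorem shows that this matrix dominates $e^{-1}\Sigma$. Therefore
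$$\theta:=\mathbb E_W\|f_W\|^2\ge\frac{\operatorname{tr}(K\Sigma)}{ep}\ge\frac{\tau^2}{2e},\qquad\theta\le1 .$$
Since $f_W$ is a $\mathsf Q$-ensemble of elements of $\operatorname{conv}\mathcal H_k$, identity (1) gives
$$\mathbb E_W\,\mathrm{OPT}\le\mathbb E_W\,\mathcal L(\mathcal D,f_W)=\tfrac12(1-s\theta).\tag{7}$$

**Step 3: what a learner can achieve.** Fix $f:\mathcal X\to[-1,1]$. Then
$$\langle f,f_W\rangle=\sum_{b,k}c_{b,k}\sin W^b_k,\qquad|c_{b,k}|\le\frac1{pd}.$$
This function of $W$ has mean zero and is $(pd)^{-1/2}$-Lipschitz. By (6) and Gaussian concentration, it is sub-Gaussian with variance proxy $v=2/(Rd)$.

We use the following consequence of the Donsker–Varadhan formula (Xu and Raginsky, 2017, Lemma 1). If $F(f,W)$ is centered and sub-Gaussian with variance proxy $v$ for every fixed $f$, then $\mathbb E\,F(\hat f,W)\le\sqrt{2v\,I(W;\hat f)}$ for every random $\hat f$.

At input $x$, the relative entropy of the label with respect to a fair sign is at most $s^2f_W(x)^2$. Hence $I(W;\hat f)\le ns^2\theta$ for every learner, and
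$$\mathbb E\langle\hat f,f_W\rangle\le2s\sqrt{\frac{n\theta}{Rd}} .$$

Choose $s=\frac{\sqrt\theta}4\min\{1,\sqrt{Rd/n}\}$, so that the right side is at most $\theta/2$. Then $\mathbb E\,\mathcal L(\mathcal D,\hat f)\ge\frac12(1-s\theta/2)$. By (7), the excess loss averaged over $W$ is at least
$$\frac{s\theta}4\ge\frac{\tau^3}{16(2e)^{3/2}}\min\{1,\sqrt{Rd/n}\}.$$
Since $16(2e)^{3/2}<210$, the proof is complete. $\square$

## E Proof of Theorem 3

### E.1 Upper bound

**A learner for one source.** We use the projected-gradient learner of Feldman (2012), and include its analysis. Fix a source with target $c\in\mathcal H_k$. Norms and inner products in this step are under $\mathcal D_k$.

Start with $\psi=0$ and an empty list, and repeat the following.

1. Look for $h\in\mathcal H_k$ with $\|h-\psi\|^2\ge\epsilon$ and $|\langle h-\psi,h'-\psi\rangle|\le1/M$ for every listed $h'$. If there is none, output $\operatorname{sign}\psi$.
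2. Estimate $\langle c,(h-\psi)/2\rangle$ to within $1/(8M)$. This gives a number $a$ within $1/(4M)$ of $\langle c-\psi,h-\psi\rangle$.
3. If $|a|<3/(4M)$, add $h$ to the list. Otherwise replace $\psi$ by $\psi+\operatorname{sign}(a)(h-\psi)/(8M)$, clipped to $[-1,1]$, and empty the list.

Suppose all estimates are accurate. Each update lowers $\|c-\psi\|^2$, which starts at $1$, by at least
$$\frac1{8M^2}-\frac1{16M^2}=\frac1{16M^2}.$$
By (3), fewer than $M$ queries are made between updates. There are thus at most $17M^3$ queries in total.

Every listed $h'$ satisfies $|\langle c-\psi,h'-\psi\rangle|\le1/M$. The learner can therefore stop only when $\|c-\psi\|^2<\epsilon$, and then its error is below $\epsilon$.

**All sources in parallel.** Run these learners for $17M^3$ rounds. In each round, every source submits one $[-1,1]$-valued function, which is zero if its learner has stopped. Answer all $p$ queries by Theorem 1(1), with $N=1$ and $n$ fresh labels.

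For the stated $\tau$ and a suitable $n=O(R(\tau)M^8/\epsilon^2)$, we have $\epsilon_n\le\epsilon/(136M^4)$. By Markov's inequality, a uniformly random source ever receives an inaccurate answer with probability at most
$$17M^3\cdot8M\cdot\epsilon_n\le\epsilon .$$
Give an arbitrary output to any learner that has not stopped. By (1), the $\mathsf Q$-ensemble of the outputs has expected loss at most $2\epsilon$. $\square$

### E.2 Lower bound

**Step 1: a subfamily with nearly uncorrelated columns.** Take $h_1,\dots,h_M$ and $\psi$ as in (3). Let $\kappa(z,z')$ be the covariance of $h_j(z)$ and $h_j(z')$ for uniform $j$. As an operator on $L^2(\mu)$,
$$0\preceq\kappa\preceq\frac1M\sum_j(h_j-\psi)\otimes(h_j-\psi).$$
The Gram matrix of the functions $h_j-\psi$ has absolute row sums at most $5$, so $\|\kappa\|\le5/M$. Also $\operatorname{tr}\kappa\le1$. For independent $z,z'\sim\mu$, it follows that $\mathbb E\,\kappa(z,z')^2\le5/M$.

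Let $t=\lfloor M^{1/4}\rfloor\ge3$, and draw $j_1,\dots,j_t$ independently and uniformly. Center the vector $(h_{j_a}(z))_{a\le t}$ and scale it to unit length. Call the result $e(z)$, with $e(z)=0$ if the vector is constant. Put $r(z,z')=e(z)\cdot e(z')$.

Fix $z,z'$. The matrix $\mathbb E[e(z)e(z)^\top]$ is invariant under permutations, annihilates $\mathbf 1$, and has trace at most $1$. Its norm is thus at most $1/(t-1)$. If the vectors at $z$ and $z'$ were independent, we would have $\mathbb E\,r(z,z')^2\le1/(t-1)$.

Two signs with covariance $\kappa$ are at total variation distance $|\kappa|/2$ from the product of their marginals. The two vectors are therefore within distance $t|\kappa(z,z')|/2$ of independence. Averaging over $z,z'$,
$$\mathbb E\,r^2\le\frac1{t-1}+\frac t2\sqrt{\frac5M}\le4M^{-1/4}.$$
The indices collide with probability at most $t^2/(2M)\le1/18$. By Markov's inequality, we can fix distinct indices with $\mathbb E_{z,z'}r^2\le9M^{-1/4}$. Rename the corresponding functions $h_1,\dots,h_t$.

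**Step 2: the sources.** Let $b=2^{n+1}$, and index the sources by $k\in[t]^b$. Source $k$ draws $z\sim\mu$ and outputs $x=(z,u)$, where $u_i=h_{k_i}(z)$ for $i\le b$. Under $\mathcal D$, the $u_i$ are i.i.d. given $z$.

Let $x,x'$ be independent draws from the same uniformly random source. With $A(x,k)=\sqrt p\,\mathsf Q(k|x)$, we have $K=A^*A$ and $\|A^*f\|^2=\mathbb E[f(x)f(x')]$.

Expand $f=\sum_{S\subseteq[b]}f_S(z)\chi_S$, where $\chi_S$ is the product over $i\in S$ of the variables $u_i$, standardized given $z$. Where their conditional variance is zero, set $f_S(z)=0$ for $S\ne\emptyset$. Then $\|f\|^2=\sum_S\|f_S\|_\mu^2$.

Given $z,z'$, the pairs $(u_i,u_i')$ are i.i.d. with correlation $r(z,z')$. Hence, by Cauchy–Schwarz and $|r|\le1$,
$$\mathbb E[f(x)f(x')]=(\mathbb Ef)^2+\sum_{S\ne\emptyset}\mathbb E\big[f_S(z)f_S(z')r(z,z')^{|S|}\big]\le(\mathbb Ef)^2+3M^{-1/8}\|f\|^2 .$$
The second eigenvalue of $K$ is therefore at most $3M^{-1/8}$.

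**Step 3: the labelings.** Let $c_i(z,u)=u_i$. On source $k$, this labeling equals $h_{k_i}(z)$.

By (3), distinct $h_a,h_{a'}$ disagree with probability at least $(2\epsilon-2/M)/4\ge3\epsilon/8$. Distinct $c_i,c_{i'}$ thus disagree under $\mathcal D$ with probability at least $(1-1/t)\cdot3\epsilon/8\ge\epsilon/4$. By the triangle inequality, any predictor has loss below $\epsilon/8$ for at most one $c_i$.

Fix the sample inputs and the learner's randomness. There are at most $2^n=b/2$ possible outputs. The loss is therefore at least $\epsilon/8$ for at least half of the labelings. Averaging over $i$ gives the claim. $\square$

## F Proof of Theorem 4

The threshold $C=1$ is the one in Shannon's random coding argument and in the soft covering lemma of Wyner (1975). Part 1 is a spectral form of soft covering. All limits of random quantities below are in probability.

**The trace.** Let $X$ be drawn from source $1$. Then
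$$\mathsf Q(1|X)=\frac{\Lambda(X,Z_1)}{\sum_l\Lambda(X,Z_l)}.$$
The numerator is $p^{C+o(1)}$. The sum over $l\ne1$ has expectation $p-1$, so it is at most $p^{1+o(1)}$. Also, $\operatorname{tr}K/p$ is the mean of $\mathsf Q(k|x)$ for uniform $k$ and $x\sim\mathcal D_k$.

By symmetry and Markov's inequality, $\operatorname{tr}K\ge p^{C-\delta}$ with probability tending to one if $C<1$, and $\operatorname{tr}K/p\to1$ if $C>1$.

**The case $C>1$.** Since $\mathsf Q^2-\mathsf Q'^2\le2(\mathsf Q-\mathsf Q')$, every $\tau$-trimming has $\operatorname{tr}K'\ge\operatorname{tr}K-2\tau p$. An optimal trimming also has $\operatorname{tr}K'\le R(\tau)+\tau p$. Thus $R(\tau)\ge(1-3\tau-o(1))p\ge p/5$.

**The case $C<1$.** Fix $C<C'<1$ and put $t=p^{C'}$. Let $\Lambda_1=\Lambda1_{\Lambda>t}$. Its integral $\eta$ under $P_X\otimes P_Z$ tends to zero.

Let $\mathcal X_0$ be the set of $x$ with $\int\Lambda_1(x,z)\,dP_Z\le\sqrt\eta$, and define $\mathcal Z_0$ symmetrically. Each has probability at least $1-\sqrt\eta$. Set
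$$G=(\Lambda-\Lambda_1)1_{\mathcal X_0\times\mathcal Z_0}.$$

By the Schur test, the kernel $\Lambda_11_{\mathcal X_0\times\mathcal Z_0}$ has norm at most $\sqrt\eta$. Since $\|\Lambda-1\|\to0$, the operator $G$ is within $o(1)$ of the rank-one kernel $1_{\mathcal X_0\times\mathcal Z_0}$. Hence $s_2(G)\to0$. Moreover, $\|G\|\le\|\Lambda\|=1$ and $\iint G\ge1-\eta-2\sqrt\eta$.

The functions $Y_k=G(\cdot,Z_k)\in L^2(P_X)$ are i.i.d., with $\|Y_k\|^2\le t$ and $\mathbb E[Y_k\otimes Y_k]=GG^*$. We use Lemma 1 of Oliveira (2010), which holds in separable Hilbert spaces. For i.i.d. vectors with $\|Y_k\|^2\le t$ and $\|\mathbb E[Y_1\otimes Y_1]\|\le1$, it states that
$$\mathbb P\Big[\Big\|\frac1p\sum_kY_k\otimes Y_k-\mathbb E[Y_1\otimes Y_1]\Big\|\ge u\Big]\le(2p)^2\exp\Big(-\frac{pu^2}{16t+8tu}\Big).$$
This tends to zero for every $u>0$. The second eigenvalue of the Gram matrix $\big(\frac1p\langle Y_k,Y_l\rangle\big)_{k,l}$ therefore tends to zero.

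Let $\bar Y=\frac1p\sum_kY_k$. We have $\mathbb E\|\bar Y-\mathbb EY_1\|^2\le t/p$. The function $\mathbb EY_1$ is at most $1$ and its integral tends to $1$. Thus $\bar Y\to1$ in $L^1(P_X)$.

Let $w=d\mathcal D/dP_X$, so that $w\ge\bar Y$, and define
$$\mathsf Q'(k|x)=\frac{Y_k(x)}{p\,w(x)}\,1_{w(x)\ge1/2}\ \le\ \mathsf Q(k|x).$$
Its mass is $\int\bar Y1_{w\ge1/2}\,dP_X\to1$, so it is a $\tau$-trimming with probability tending to one. Its matrix satisfies
$$K'=\Big(\frac1p\int\frac{Y_kY_l}w1_{w\ge1/2}\,dP_X\Big)_{k,l}\preceq2\Big(\frac1p\langle Y_k,Y_l\rangle\Big)_{k,l}.$$
The second eigenvalue of $K'$ tends to zero, and so $R(\tau)=1$ with probability tending to one. $\square$
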